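\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fast Estimation of the ML Error Probability of Arbitrary Binary Linear Codes over Symmetric Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo simulation needs on the order of $1/P_e$ decodings to estimate a word error rate $P_e$. This paper shows that, for two classical decoding methods, the whole estimation can be done with the complexity exponent of a single decoding. We consider maximum-likelihood decoding of an arbitrary $(n,k)$ binary linear code over a binary-input symmetric memoryless channel, such as a generalized Gaussian noise channel, and give two randomized estimators with guaranteed relative error.
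The first runs in time $2^{r^*/2}$, up to a factor polynomial in the length, the inverse relative error and two channel parameters. Here $r^*$ is the redundancy at which Gallager's bounds reach a constant fraction of the required absolute accuracy. For a fixed channel, and rates that are at least the critical rate and bounded away from capacity from below, this is $2^{(n-k)/2}$ times a polynomial for every code.
The second estimator uses a trellis with $T$ edges. For a fixed channel and any fixed $\delta>0$, it runs in time $T^{1+\delta}$ times a polynomial, at every rate. The exponent of $T$ cannot be made smaller than one under the randomized strong exponential time hypothesis. The results are asymptotic, and the polynomial factors are large.
\end{abstract}

\section{Introduction}

The word error rate (WER) $P_e$ under maximum-likelihood (ML) decoding is the basic figure of merit of a block code. It is usually obtained in one of two ways. Analytical bounds, such as the sphere bound \cite{HP,SS}, start from the weight distribution, whose standard computation takes about $2^{\min(k,n-k)}$ steps. They do not guarantee a prescribed accuracy. Monte Carlo (MC) simulation reaches any relative error $\kappa$, but it needs about $1/(\kappa^2P_e)$ decodings.

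Importance sampling (IS) has long been used to reduce this number \cite{SB,XR,Holz,RC}, and it has also been developed for random-coding averages \cite{FMG}. Pan and Mow \cite{PM} gave a design method for memoryless continuous channels. They cut the observation space into the level sets of a mapping function, and optimize the sampling probabilities of these shells. For additive white generalized Gaussian noise (AWGGN), they predict the resulting high-SNR gain from the length and the minimum distance. They also point out what limits the method: the fraction of errors in each dominant shell is very small, and it is still estimated by plain MC.

This raises the question of how much more it must cost to evaluate a given code than to decode one received word. To our knowledge, apart from simulation, two kinds of guarantee were available for all codes. The coverage algorithm of Karp, Luby and Madras \cite{KLM} treats the error event as a union over the codewords, at a cost proportional to $2^k$. Approximate counting algorithms for automata \cite{ACJR,CFG} can be applied to a trellis with quantized metrics, at a cost at least cubic in the number of states. Decoding is much cheaper. The Viterbi algorithm is linear in the trellis size \cite{Wolf}, and Dumer's sort-and-match algorithm performs near-ML decoding of any linear code in about $2^{(n-k)/2}$ steps \cite{Dumer}.

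We close these gaps in the exponent, for any fixed channel and, in the second case, above the critical rate. We keep the shells of \cite{PM} and change the way a shell is sampled. The block is cut into segments, a short list of noise samples is drawn for each segment, and all concatenations are decoded together in one search.

Several ingredients are known. Recombining independent samples is the idea of product-form estimators \cite{KCJ}. Isolating a unique solution goes back to \cite{VV}, and dividing by a multiplicity to \cite{KLM}. The closest general result is that of Dell, Lapinskas and Meeks \cite{DLM}. They approximately count the edges of an $m$-partite hypergraph on $N$ vertices with $(m\log N)^{O(m)}$ emptiness tests on product sets. Taking noise segments as vertices leads to an overhead exponential in roughly $\sqrt n$, like the second term in Theorem~\ref{th:trellis} below. Their tests can involve entire vertex classes. Our main bounds require tests on short lists, whose lengths are tied to the error probability and balanced against the work of the decoder.

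The contributions are as follows. All of them concern ML decoding of binary linear codes over binary-input symmetric memoryless channels.
\begin{itemize}
\item[1.] We give a framework that estimates a rare event by searching products of short lists. The list lengths are governed by the growth of the conditional probability of the event along the block (Theorem~\ref{th:grid}).
\item[2.] We estimate the WER of any code from its parity-check matrix in time $2^{r^*/2}$, where $r^*$ is the redundancy at which Gallager's bounds reach $\kappa P_e/128$. The omitted factor is polynomial in $n$, $1/\kappa$ and two channel parameters (Theorem~\ref{th:main}). For a fixed channel, at rates from the critical rate up to any fixed rate below capacity, the time is $2^{(n-k)/2}\,\mathrm{poly}(n/\kappa)$ (Corollary~\ref{co:crit}). When $k\ge n/2$, the exponential factor is the square root of the standard cost of the weight distribution.
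\item[3.] Given a trellis with $T$ edges, we estimate the WER at the cost of $P_e^{-\delta}$ Viterbi decodings, times a polynomial of the same kind, for any fixed $\delta>0$ (Theorem~\ref{th:trellis}). For a fixed channel the time is $T^{1+\delta}\,\mathrm{poly}(n/\kappa)$ (Corollary~\ref{co:linear}).
\item[4.] We show that time $T^{1-\delta}\,\mathrm{poly}(n)$ would contradict the randomized strong exponential time hypothesis (SETH) (Theorem~\ref{th:lower}).
\end{itemize}

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:frame} develops the framework. The two estimators are constructed in Sections~\ref{sec:main} and~\ref{sec:trellis}. Section~\ref{sec:gain} treats their asymptotic cost and its optimality, and Section~\ref{sec:num} gives numerical values of the exponent. Section~\ref{sec:con} concludes the paper.

\section{Preliminaries}
\label{sec:pre}

Let $\mathcal C$ be an $(n,k)$ binary linear code with $k\ge1$ and minimum distance $d$. The Hamming weight of $\bc$ is $|\bc|$, and $A_w$ is the number of codewords of weight $w$.

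\subsection{Channel Model}
The channel is memoryless and output-symmetric, with transition densities $p_0$ and $p_1$. BPSK over an AWGGN channel with any shape parameter is an example. We assume that the all-zero word is sent. The log-likelihood ratios $\lambda_i=\ln(p_0(Y_i)/p_1(Y_i))\in(-\infty,\infty]$ are then i.i.d., with c.d.f. $F$. Put
\[
\varphi(s)=\E e^{-s\lambda_1}=\varphi(1-s)\le 1\quad(0<s<1),\qquad Z=\varphi(1/2).
\]
We exclude the trivial channels by assuming $0<Z<1$. The WER and the pairwise error probabilities are
\[
P_e=\Pr\Big(\sum_{i:c_i=1}\lambda_i\le0\text{ for some }\bc\in\mathcal C\setminus\{\mathbf 0\}\Big),\qquad
\pi_w=\Pr(\lambda_1+\dots+\lambda_w\le0).
\]
Ties are counted as errors here; Section~\ref{sec:shell} explains how to break them fairly. Every nonzero codeword satisfies $0<\pi_1^n\le\pi_{|\bc|}\le P_e$, and $\pi_w\le Z^w$ for all $w$.

\subsection{Accuracy and Cost}
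Let $0<\kappa\le1/2$. An algorithm gives a \emph{$\kappa$-estimate in time $t$} if, with probability at least $0.9$, it stops within $t$ operations and returns $\hat P_e$ with $|\hat P_e-P_e|\le\kappa P_e$. Elementary operations on real numbers and uniform random draws have unit cost. Quantities that depend on the channel but not on the code are assumed to be available. These are $F^{-1}$, $\varphi$, $\pi_w$, and a value of $\rho$ that attains the infimum in (\ref{eq:r}) below to within one bit.

Polynomial factors are expressed through one known number
\begin{equation}
M\ge\max\Big\{n,\ \frac1\kappa,\ \ln\frac1{\pi_1},\ \max_{w\le n}\frac{Z^w}{\pi_w}\Big\}.
\label{eq:M}
\end{equation}
For a fixed channel, the Bahadur--Rao theorem \cite{BR} gives $Z^w/\pi_w=O(\sqrt w)$, so we can take $M=O(n/\kappa)$. For Gaussian noise of variance $\sigma^2$ and unit signal energy, the Gaussian tail bounds allow $M=O((n+\sigma^{-2})/\kappa)$ at every SNR. Implied constants are absolute, unless the channel is said to be fixed.

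\subsection{Gallager's Bounds}
For $\rho>0$, define
\[
\Phi(\rho)=\begin{cases}
\E\big[(1+e^{-\lambda_1/(1+\rho)})^{\rho}\big],&\rho\le1,\\
(1+Z^{1/\rho})^{\rho},&\rho>1.
\end{cases}
\]
The quantity $2^{-\rho(n-k)}\Phi(\rho)^n$ is Gallager's random-coding bound for $\rho\le1$. For $\rho>1$ it is his expurgated bound, apart from a constant number of bits of redundancy \cite{Gal}. Solving for the redundancy, we define, for $0<P<1$,
\begin{equation}
r(\rho,P)=\frac1\rho\log_2\frac{\Phi(\rho)^n}{P},\qquad r^*(P)=\inf_{\rho>0}r(\rho,P).
\label{eq:r}
\end{equation}
The function $r^*$ depends only on the channel and on $n$, and it is nonincreasing in $P$. Letting $\rho\to\infty$ shows that $0\le r^*(P)\le n$.

\section{Proposed Estimator Design Framework}
\label{sec:frame}

This section first reduces the WER to polynomially many shell probabilities. It then shows how to estimate one such probability from products of lists.

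\subsection{Mapping Function and Shells}
\label{sec:shell}

We begin by quantizing the channel. Write $\lambda_i=F^{-1}(e^{-E_i})$, where the $E_i$ are independent unit exponential variables and $F^{-1}$ is the quantile function. Set
\[
\eta=\frac{\kappa}{16n},\qquad Q=\Big\lceil\frac{nM+\ln(16n/\kappa)}{\eta}\Big\rceil,\qquad X_i=\min\{Q,\lfloor E_i/\eta\rfloor\}.
\]
Let $\mu$ be the law of $X_i$ on $\cX=\{0,\dots,Q\}$. The same letter denotes a law and its $n$-fold product. Give the symbol $x$ the metric $\tilde\lambda(x)=F^{-1}(e^{-\eta x})$, so that $\tilde\lambda(X_i)\ge\lambda_i$. A \emph{competitor} of $\bx\in\cX^n$ is a nonzero codeword $\bc$ with $\sum_{i:c_i=1}\tilde\lambda(x_i)\le0$. Let $\cE$ be the set of words that have a competitor.

\begin{lemma}
\label{le:quant}
$(1-\kappa/8)P_e\le\mu(\cE)\le P_e$.
\end{lemma}
\begin{proof}
The upper bound follows from $\tilde\lambda(X_i)\ge\lambda_i$. Let $\mathcal U\subseteq[0,\infty)^n$ be the error region in the coordinates $\mathbf E=(E_i)$. It is closed under increasing any coordinate. By memorylessness, $\Pr(\mathbf E-\eta\mathbf 1\in\mathcal U)=e^{-n\eta}P_e$. If this event occurs and all $E_i\le\eta Q$, then $\eta\mathbf X\ge\mathbf E-\eta\mathbf 1$, so $\mathbf X\in\cE$. Hence $\mu(\cE)\ge e^{-n\eta}P_e-ne^{-\eta Q}$. Finally, $n\eta=\kappa/16$ and $ne^{-\eta Q}\le\kappa\pi_1^n/16\le\kappa P_e/16$.
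\end{proof}

As in \cite{PM}, we use a mapping function that is a sum over the coordinates. Choose a \emph{bias function} $\psi:\cX\to[1,\infty)$ with $\E\psi(X_1)\le\Psi$ for some $\Psi\le2$, and define
\[
\nu(x)=\Big\lceil n\ln\Big(\psi(x)+\frac{1}{n(Q+1)\mu(x)}\Big)\Big\rceil,\qquad
K(\bx)=\sum_{i=1}^n\nu(x_i),\qquad
\mu^*(x)=\frac{\mu(x)e^{\nu(x)/n}}{\zeta},
\]
where $\zeta$ normalizes $\mu^*$. The term added to $\psi$ is a defensive component \cite{Hes}. Since $1\le\zeta\le e^{1/n}(\Psi+1/n)\le e^{2/n}\Psi\le 15$, we have
\begin{equation}
\zeta^n\le8\Psi^n,\qquad \min_x\mu^*(x)\ge\frac1b,\quad\text{where } b=15n(Q+1).
\label{eq:zeta}
\end{equation}
Also $0\le\nu(x)\le n\ln(15/\mu(x))$ and $\mu(x)\ge(1-e^{-\eta})e^{-\eta Q}$. Thus $K$ takes values in $\{0,\dots,J-1\}$ for a number $J=M^{O(1)}$ that does not depend on $\psi$.

Suppose that an upper bound $\bar P\ge P_e$ is known. For the shell with index $l$, put
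\[
\cE_l=\cE\cap\{K=l\},\qquad a_l=\mu^*(\cE_l),\qquad \alpha_l=\bar P e^{l/n}\zeta^{-n}.
\]
On this shell $\mu(\bx)=(\bar P/\alpha_l)\mu^*(\bx)$. Therefore
\begin{equation}
\mu(\cE)=\bar P\sum_l\frac{a_l}{\alpha_l},\qquad\text{and hence}\qquad a_l\le\alpha_l .
\label{eq:shells}
\end{equation}
Fix $\eps=\kappa/(64JM^2)$. The outer loop of both estimators starts from $\bar P=1$ and repeats the following round.
\begin{itemize}
\item[1.] Choose $\psi$. For each $l$ with $\alpha_l\le16/\kappa$, compute an estimate $\hat a_l$ of $a_l$. Set $\hat a_l=0$ for the other shells.
\item[2.] Put $\hat P_e=\bar P\sum_l\hat a_l/\alpha_l$. If $\hat P_e\ge3\bar P/8$, return $\hat P_e$. Otherwise halve $\bar P$.
\end{itemize}

\begin{lemma}
\label{le:outer}
Suppose that, whenever $\bar P\ge P_e$, each estimate computed in Step 1 is within $4\eps\alpha_l$ of $a_l$ with probability at least $1-\eps$. Then, with probability at least $0.9$, the loop runs for at most $2M^2$ rounds, all with $\bar P\ge P_e$, and its output satisfies $|\hat P_e-P_e|\le\kappa P_e$.
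\end{lemma}
\begin{proof}
Consider a round with $\bar P\ge P_e$ in which all estimates are accurate. Quantization contributes an error of at most $\kappa\bar P/8$. The discarded shells contribute at most $\kappa\bar P/16$, because $\sum_l a_l\le1$. The other shells contribute at most $4\eps J\bar P\le\kappa\bar P/16$. Thus $|\hat P_e-P_e|\le\kappa\bar P/4\le\bar P/8$.

If the loop stops, then $P_e\ge\bar P/4$, and the output has the required accuracy. If it continues, then $P_e<\bar P/2$, so the next bound is valid. Since $P_e\ge\pi_1^n\ge e^{-M^2}$ and $M\ge2$, there are at most $2M^2$ such rounds. The probability that any estimate fails is at most $2M^2J\eps<0.1$.
\end{proof}

Ties have positive probability on some channels, including the Laplace channel. To break them fairly, give coordinate $i$ the secondary metric $-2^{-i}$ if $e^{-E_i}\le\Pr(\lambda_1<0)+\frac12\Pr(\lambda_1=0)$, and $2^{-i}$ otherwise. Compare metric sums lexicographically. This is the ML rule that orders tied error patterns lexicographically, and it has the same WER as random tie-breaking. The metric is still additive and monotone in $E_i$, and an error still implies a nonpositive primary sum. All our proofs therefore apply to it, once ties are counted with weight $1/2$ in $\pi_w$.

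\subsection{Grids and the Sample Generation Method}

Let $A\subseteq\cX^n$ have probability $a=\mu^*(A)\le\alpha$. Define
\[
h_i(\bx)=\mu^*(A\mid x_1,\dots,x_i),\qquad f_i=\frac{h_i}{h_{i-1}},\qquad f_S=\prod_{i\in S}f_i ,
\]
with $f_i=1$ where $h_{i-1}=0$. Then $h_0=a$, and $h_n=1$ on $A$. By (\ref{eq:zeta}), $f_i\le b$.

A \emph{grid} $\tau$ consists of three things: a partition of $\{1,\dots,n\}$ into $m\le n+1$ consecutive, possibly empty, intervals $I_1,\dots,I_m$; positive integers $N_1,\dots,N_m$; and a test set $A_\tau\subseteq A$. Its size is $N_\tau=\prod_jN_j$.

Take an array with $n$ columns and i.i.d. entries of law $\mu^*$. An index vector $\bu\in\prod_j\{1,\dots,N_j\}$ selects the word that agrees with row $u_j$ on $I_j$, for each $j$. We call $\bu$ a \emph{hit} if this word lies in $A_\tau$. A \emph{search} finds a hit or reports that none exists. To decide whether a hit $\bu$ is the only one, we run $m$ more searches, removing $u_j$ from the $j$-th list in the $j$-th search.

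For a finite family $\cG$ of grids, one trial proceeds as follows.
\begin{itemize}
\item[1.] Draw an array with enough rows for all grids in $\cG$. Choose $\tau\in\cG$ uniformly.
\item[2.] If $\tau$ does not have exactly one hit, return $\Xi=0$.
\item[3.] Otherwise let $\bu$ be the hit. On each interval $I_j$, exchange rows $1$ and $u_j$.
\item[4.] In the new array, count the grids in $\cG$ whose only hit is $(1,\dots,1)$. Call this number $D\ge1$, and return $\Xi=|\cG|/(N_\tau D)$.
\end{itemize}
A trial uses $O(n|\cG|)$ searches.

Put $g=n^2/\eps$. We say that $\tau$ \emph{captures} $\bx$ if $\bx\in A_\tau$ and, for every $j$,
\begin{equation}
N_j=1\qquad\text{or}\qquad gN_j\le f_{I_j}(\bx).
\label{eq:capture}
\end{equation}
The functions $f_i$ appear only in the analysis. The estimator never computes them.

The words of a grid are strongly dependent. The next lemma controls this dependence for an arbitrary set $A$.

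\begin{lemma}
\label{le:hybrid}
For $S\subseteq\{1,\dots,n\}$, let $a_S(\bx)$ be the probability of obtaining a word of $A$ when the coordinates of $\bx$ in $S$ are redrawn from $\mu^*$. Then
\[
\sum_{\bx\in A}\mu^*(\bx)f_S(\bx)\,a_S(\bx)\le a .
\]
\end{lemma}
\begin{proof}
Generate a word from left to right. For $i\in S$, draw $x_i$ with probability $\mu^*(x_i)f_i(\bx)$. This is a probability distribution for every past. For $i\notin S$, draw $x_i$ from $\mu^*$, independently of the past. The word has law $\mu^*f_S$, and its coordinates outside $S$ are i.i.d. with law $\mu^*$. The function $a_S$ depends only on those coordinates, so its mean under this law is $a$. Restricting the sum to $A$ can only decrease it.
\end{proof}

\begin{theorem}
\label{th:grid}
Let $a\le\alpha$, and let $\cG$ be a nonempty family of grids of size at least $N_{\min}$. Assume that either $a\le\eps\alpha$, or the words of $A$ captured by no grid of $\cG$ have probability at most $\eps a$. Then the average of
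\begin{equation}
\Big\lceil\frac{|\cG|}{\eps^3\alpha N_{\min}}\Big\rceil
\label{eq:trials}
\end{equation}
independent trials is within $4\eps\alpha$ of $a$ with probability at least $1-\eps$.
\end{theorem}
\begin{proof}
For an array, let $\iota_\tau$ indicate that $(1,\dots,1)$ is the only hit of $\tau$, and let $D=\sum_\tau\iota_\tau$. For fixed $\tau$ and $\bu$, the exchange in Step 3 preserves the law of the array. It maps the event that $\bu$ is the only hit of $\tau$ onto $\{\iota_\tau=1\}$. Summing over the $N_\tau$ choices of $\bu$, with $0/0=0$, gives
\[
\E\,\Xi=\sum_{\tau\in\cG}\E\Big[\frac{\iota_\tau}{D}\Big]=\Pr(D\ge1)\le a .
\]
The inequality holds because $D\ge1$ forces the first row to lie in $A$.

Now condition on the first row being a word $\bx$ captured by some $\tau$. Then $(1,\dots,1)$ is a hit. Any other index vector differs from it on a nonempty set $\mathcal J$ of intervals, each with $N_j\ge2$. For a given $\mathcal J$ there are at most $\prod_{j\in\mathcal J}N_j$ such vectors. Each is a hit with probability at most $a_S(\bx)$, where $S=\bigcup_{j\in\mathcal J}I_j$. By (\ref{eq:capture}),
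\[
\Pr(D=0\mid\bx)\le\sum_{\mathcal J\ne\emptyset}g^{-|\mathcal J|}f_S(\bx)\,a_S(\bx).
\]
The grid depends on $\bx$. We remove this dependence by extending the sum to all nonempty families of disjoint nonempty intervals. There are at most $n^{2j}/j!$ families of $j$ intervals. Lemma~\ref{le:hybrid} then gives
\[
\sum_{\bx\text{ captured}}\mu^*(\bx)\Pr(D=0\mid\bx)\le a\sum_{j\ge1}\frac{(n^2/g)^j}{j!}=a(e^\eps-1)\le2\eps a .
\]
Under the second alternative in the hypothesis, it follows that $\E\,\Xi\ge(1-3\eps)a$. Under either alternative, $|\E\,\Xi-a|\le3\eps\alpha$.

Finally, $0\le\Xi\le|\cG|/N_{\min}$, so $\operatorname{Var}\Xi\le\alpha|\cG|/N_{\min}$. By Chebyshev's inequality, the average differs from its mean by more than $\eps\alpha$ with probability at most $\eps$.
\end{proof}

\section{Proposed Estimator for Arbitrary Linear Block Codes}
\label{sec:main}

This section applies the framework with two intervals. Suppose that a shell has error probability $a$, and that decoding one of its words requires examining $\Theta$ binary patterns. Simulation then examines about $\Theta/a$ pairs of a noise word and a pattern for each error found. In a grid, the noise word splits into two halves just as the pattern does. We can therefore apply sort-and-match \cite{Dumer} to the pairs, at a cost of about $\sqrt{\Theta/a}$. With Gallager's bias function, $\Theta/a$ is at most about $2^{r^*}$ on every shell that matters.

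\begin{theorem}
\label{th:main}
Consider a binary-input symmetric memoryless channel with $0<Z<1$, and let $M$ satisfy (\ref{eq:M}). Given a parity-check matrix of any binary linear code, a $\kappa$-estimate of its ML word error rate can be computed in time
\[
M^{O(1)}\;2^{\,r^*(\kappa P_e/128)/2}.
\]
No knowledge of $P_e$, the minimum distance or the weight distribution is needed.
\end{theorem}

\begin{proof}
Consider a round with $\bar P\ge P_e$. Choose $\rho$ such that
\[
r:=r(\rho,\kappa\bar P/128)\le r^*(\kappa\bar P/128)+1 .
\]
Then $r\le r^*(\kappa P_e/128)+1\le n+1$. By Lemma~\ref{le:outer}, it suffices to estimate one shell with $\alpha_l\le16/\kappa$ in time $M^{O(1)}2^{r/2}$. Write $A=\cE_l$, $a=a_l$ and $\alpha=\alpha_l$.

\emph{1) The bias function.} Make the following choices:
\[
\begin{array}{lllll}
\rho\le1: & s=\frac1{1+\rho}, & \beta=1, & \psi=(1+e^{-s\tilde\lambda})^\rho, & \Psi=\Phi(\rho);\\[2pt]
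\rho>1: & s=\frac12, & \beta=Z^{1/\rho-1}, & \psi=1+\beta e^{-s\tilde\lambda}, & \Psi=1+Z^{1/\rho}.
\end{array}
\]
In both cases $\E\psi(X_1)\le\Psi\le2$, since $\tilde\lambda(X_1)\ge\lambda_1$. Define a distribution on binary patterns by
\[
q(1|x)=1-q(0|x)=\frac{\beta e^{-s\tilde\lambda(x)}}{1+\beta e^{-s\tilde\lambda(x)}},\qquad
q_I(\bc|\bx)=\prod_{i\in I}q(c_i|x_i).
\]
If $\bc$ is a competitor of $\bx\in A$, then
\[
\frac1{q_{[1,n]}(\bc|\bx)}\le\beta^{-|\bc|}\prod_{i=1}^n\big(1+\beta e^{-s\tilde\lambda(x_i)}\big).
\]
On the shell, $\prod_i\psi(x_i)\le e^{l/n}$. Moreover, $Z^{|\bc|}\le M\pi_{|\bc|}\le M\bar P$. Hence $q_{[1,n]}(\bc|\bx)\ge1/\Theta$, where
\[
\Theta=e^{l/(n\rho)}\quad(\rho\le1),\qquad \Theta=e^{l/n}(M\bar P)^{1-1/\rho}\quad(\rho>1).
\]
Substitute $e^{l/n}=\alpha\zeta^n/\bar P$ and use (\ref{eq:zeta}). For $\rho\le1$, the bound $\alpha\le16/\kappa$ gives
\[
\frac\Theta\alpha=\alpha^{1/\rho-1}\Big(\frac{\zeta^n}{\bar P}\Big)^{1/\rho}\le\Big(\frac{128\,\Phi(\rho)^n}{\kappa\bar P}\Big)^{1/\rho}=2^r .
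\]
For $\rho>1$,
\[
\frac\Theta\alpha=\zeta^nM^{1-1/\rho}\bar P^{-1/\rho}\le8M(1+Z^{1/\rho})^n\bar P^{-1/\rho}\le8M2^r .
\]
Set $V=(8M2^r/\eps)^{1/2}\ge1$. In both cases we have shown that
\begin{equation}
\Theta/a\le V^2\qquad\text{whenever }a>\eps\alpha .
\label{eq:V}
\end{equation}

\emph{2) The grids.} Let $W=bnV/\eps=M^{O(1)}2^{r/2}$. The family $\cG$ has one grid for each triple $(t,N_1,N_2)$ in which $1\le t\le n$, both $N_j$ are powers of two in $[1,W]$, and
\begin{equation}
N_1N_2\ge\frac1{4g^2\alpha}.
\label{eq:size}
\end{equation}
Its intervals are $I_1=[1,t-1]$ and $I_2=[t,n]$. Its test set consists of the words $\bx\in A$ that have a competitor $\bc$ with
\begin{equation}
q_{[1,t-1]}(\bc|\bx)\ge\frac{N_1}{W},\qquad q_{[t+1,n]}(\bc|\bx)\ge\frac{N_2}{W}.
\label{eq:test}
\end{equation}
Since $r\le n+1$, we have $|\cG|\le n(1+\log_2W)^2=M^{O(1)}$.

\emph{3) Almost every error is captured.} Assume $a>\eps\alpha$. For each $i$,
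\[
\mu^*\big(A\cap\{h_i<\eps a/n\}\big)=\E_{\mu^*}\big[h_i\,1\{h_i<\eps a/n\}\big]\le\eps a/n .
\]
After removing from $A$ a set of probability at most $\eps a$, we may thus assume $h_i(\bx)\ge\eps a/n$ for all $i$. Take such a word $\bx$ and a competitor $\bc$, and define
\[
\Gamma_i=\frac{f_{[1,i]}(\bx)}{q_{[1,i]}(\bc|\bx)} .
\]
Then $\Gamma_0=1$, and $\Gamma_n\le\Theta/a\le V^2$ by (\ref{eq:V}). Let $t$ be the first index with $\Gamma_t>V$, or $t=n$ if there is none. In either case, $\Gamma_{t-1}\le V$ and $\Gamma_n/\Gamma_t\le V$. Using $f_t\le b$, we obtain
\begin{equation}
q_{[1,t-1]}(\bc|\bx)\ge\frac{f_{I_1}(\bx)}{V},\qquad q_{[t+1,n]}(\bc|\bx)\ge\frac{f_{I_2}(\bx)}{bV}.
\label{eq:balance}
\end{equation}

Let $N_j$ be the largest power of two not exceeding $\max\{1,f_{I_j}(\bx)/g\}$. Then (\ref{eq:capture}) holds. We have $f_{I_1}=h_{t-1}/a\ge\eps/n$ and $f_{I_2}=1/h_{t-1}\ge1$, so $N_j\le(n/\eps)f_{I_j}$ for both $j$. Together with (\ref{eq:balance}), this proves (\ref{eq:test}), which in turn implies $N_j\le W$. Lastly, $N_j\ge f_{I_j}/(2g)$ and $f_{I_1}f_{I_2}=1/a\ge1/\alpha$ give (\ref{eq:size}). Thus a grid of $\cG$ captures $\bx$.

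In particular, $\cG$ can be empty only if $a\le\eps\alpha$, and then $\hat a_l=0$ is accurate enough. Otherwise Theorem~\ref{th:grid} applies. By (\ref{eq:size}), it requires at most $\lceil4g^2|\cG|/\eps^3\rceil=M^{O(1)}$ trials.

\emph{4) The search.} For each of the $N_1$ left noise segments, list all binary patterns on $I_1$ that satisfy the first inequality of (\ref{eq:test}). Since $q$ is a probability distribution, at most $W/N_1$ prefixes of each length have probability at least $N_1/W$. A depth-first enumeration therefore produces at most $W$ left records in total, in time $M^{O(1)}W$. The same procedure on the right, with both values of $c_t$, produces at most $2W$ records.

Each record stores its row index and its partial metric sum. Its key consists of the partial syndrome of the pattern, the partial sum of $\nu$ over the noise segment, and a flag showing whether the pattern is zero. A hit exists if and only if some left record and some right record satisfy four conditions:
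\begin{itemize}
\item their partial syndromes are equal;
\item their partial sums of $\nu$ add up to $l$;
\item their patterns are not both zero;
\item their partial metrics add up to at most zero.
\end{itemize}
Sort both lists by key and keep a record of least metric for each key. Matching the two lists then completes the search in time $M^{O(1)}W$.

Each trial uses $M^{O(1)}$ searches and an array with at most $W$ rows. The shell is therefore estimated in time $M^{O(1)}2^{r/2}$.
\end{proof}

\section{Proposed Estimator for Codes Given by a Trellis}
\label{sec:trellis}

Many codes have trellises with far fewer than $2^{(n-k)/2}$ states. For them we use grids with more intervals and search with the Viterbi algorithm. A \emph{trellis} is a layered graph with $n$ sections and binary edge labels, whose paths from the root to the terminal vertex correspond one-to-one to the codewords. Let $T\ge n$ be its number of edges.

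Define the channel parameters
\[
\Delta=\ln\frac{Z}{\varphi(1/3)^{3/2}},\qquad \chi=1+\frac{\ln(1/Z)}{\Delta}.
\]
Jensen's inequality, applied to the nonconstant variable $e^{-\lambda_1/3}$, gives $\Delta>0$. For Gaussian noise $\varphi(s)=e^{-2s(1-s)/\sigma^2}$, so $\chi=4$ at every SNR.

We first show that no sampling is needed when the distance is large compared with $\ln T$.

\begin{lemma}
\label{le:union}
Let $U=\sum_{w\ge d}A_w\pi_w$. If $\Delta d\ge12\ln(TM)$, then $(1-\kappa)U\le P_e\le U$, and $U-P_e\le\kappa P_e$. Otherwise $\ln(1/P_e)\le12\chi\ln(TM)$.
\end{lemma}
\begin{proof}
We claim that $A_w\le T^{4w/d}$. For $d\le4$ this follows from $A_w\le n^w$. For $d\ge5$, let $v=\lfloor(d-1)/2\rfloor\ge d/4$. On the path of a weight-$w$ codeword, mark the edges that carry its $v$-th, $2v$-th, \dots\ ones. Cutting after the marked edges gives pieces of weight at most $v$. Suppose that two such codewords have the same marked edges but differ on a piece. Exchanging that piece produces two distinct codewords at distance at most $2v<d$, which is impossible. Hence $A_w\le T^{w/v}$, and the claim follows.

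Write $\phi=\varphi(1/3)=\varphi(2/3)$. Take distinct nonzero codewords of weights $w$ and $w'$. The union of their supports has size at least $(w+w'+d)/2$. Apply the Chernoff bound with parameter $1/3$ to the sum of their two metrics. It shows that both are nonpositive with probability at most $\phi^{(w+w'+d)/2}$.

If $\Delta d\ge12\ln(TM)$, then $\phi^{1/2}\le e^{-\Delta/3}\le T^{-4/d}$. The sum of these joint probabilities over all pairs is therefore at most
\[
\phi^{d/2}\Big(\sum_{w=d}^n\big(T^{4/d}\phi^{1/2}\big)^w\Big)^2\le n^2T^8\phi^{3d/2}=n^2T^8Z^de^{-\Delta d}\le\frac{\pi_d}{M}\le\kappa P_e .
\]
Bonferroni's inequalities give $0\le U-P_e\le\kappa P_e$, which proves the first assertion. In the other case, $\ln(1/P_e)\le\ln(1/\pi_d)\le d\ln(1/Z)+\ln M\le12\chi\ln(TM)$.
\end{proof}

\begin{theorem}
\label{th:trellis}
Let the channel and $M$ be as in Theorem~\ref{th:main}. Given a trellis with $T$ edges for a binary linear code, a $\kappa$-estimate of its ML word error rate can be computed in time
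\[
T\,M^{O(1)}\,e^{O(\sqrt{\Lambda\ln M})},\qquad\text{where}\quad
\Lambda=\min\Big\{\ln\frac1{P_e},\ n\ln M,\ \chi\ln(TM)\Big\}.
\]
\end{theorem}
\begin{proof}
Compute the weight distribution on the trellis in $O(nT)$ operations. If $\Delta d\ge12\ln(TM)$, return $U$. Otherwise, Lemma~\ref{le:union} shows that it suffices to prove the bound with only the first two terms of $\Lambda$.

Run the outer loop with $\psi\equiv1$ and $\Psi=1$. Consider a round with $\bar P\ge P_e$, and write $A=\cE_l$, $a=a_l$ and $\alpha=\alpha_l$. By (\ref{eq:zeta}), $\alpha\ge P_e/8$. A nonempty $A$ has $\alpha\ge a\ge b^{-n}$, so we return zero if $\alpha<b^{-n}$. For the remaining shells,
\[
L:=\max\{0,\ln(1/\alpha)\}\le\min\{\ln(8/P_e),\ n\ln b\}.
\]
Put
\[
B=\big\lceil e^{\sqrt{L\ln M}}\big\rceil,\qquad m=\Big\lfloor\frac{L}{\ln(bgB)}\Big\rfloor\le\min\Big\{n,\sqrt{L/\ln M}\Big\}.
\]
Let $\cG$ contain one grid for each sequence $0=t_0<t_1<\dots<t_m\le n$. The intervals $(t_{j-1},t_j]$ have lists of length $B$, and the last interval $(t_m,n]$ has a list of length one. The test set is $A$. Thus $|\cG|\le n^m$, and every grid has size $B^m$.

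Every $\bx\in A$ is captured. To see this, let $t_j$ be the first index after $t_{j-1}$ at which $h_{t_j}\ge gB\,h_{t_{j-1}}$. Since $f_i\le b$, induction gives $h_{t_{j-1}}\le(bgB)^{j-1}a$. For $1\le j\le m$ it follows that $gB\,h_{t_{j-1}}\le(bgB)^m\alpha\le1=h_n$. So $t_j$ exists, and (\ref{eq:capture}) holds by construction.

Theorem~\ref{th:grid} now applies. Since $\alpha\ge(bgB)^{-m-1}$, the number (\ref{eq:trials}) of trials is at most $BM^{O(m+1)}$. A search is one Viterbi pass with an enlarged state. In addition to the trellis vertex, the state holds the partial sum of $\nu$, a flag for a nonzero path, and the row in use on the current interval. The row is chosen afresh at each cut. The pass costs $O(TJB)$ operations.

The cost per shell is therefore $TB^2M^{O(m+1)}=T M^{O(1)}e^{O(\sqrt{L\ln M})}$. Lemma~\ref{le:outer} completes the proof.
\end{proof}

\section{Asymptotic Gain and Optimality}
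\label{sec:gain}

We now turn the two theorems into costs that can be predicted before the estimator is run.

\subsection{Rates Above the Critical Rate}

Let $P_G(\rho)=2^{-\rho(n-k)}\Phi(\rho)^n$ be Gallager's bound for the parameters of the code. For every $\rho>0$, Theorem~\ref{th:main} gives the time bound
\begin{equation}
M^{O(1)}\,2^{(n-k)/2}\Big(\frac{128\,P_G(\rho)}{\kappa P_e}\Big)^{1/(2\rho)}.
\label{eq:ratio}
\end{equation}
For fixed $\rho$, the exponent can thus exceed $(n-k)/2$ by a linear amount only for codes that are exponentially better than Gallager's bound. Between the critical rate $R_{\rm cr}$ and the capacity $C$, no such codes exist.

\begin{corollary}
\label{co:crit}
Fix a binary-input symmetric memoryless channel with $0<Z<1$, and fix $\delta>0$. For every binary linear code with $R_{\rm cr}\le k/n\le C-\delta$, a $\kappa$-estimate of the ML word error rate can be computed in time
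\[
(n/\kappa)^{O(1)}\,2^{(n-k)/2}.
\]
The implied constant depends only on the channel and on $\delta$.
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

MC simulation with the sort-and-match decoder uses about $1/(\kappa^2P_e)$ decodings, each with a worst-case cost of about $2^{(n-k)/2}$. Corollary~\ref{co:crit} replaces the factor $1/P_e$ by a polynomial.

\subsection{Almost Linear Time in the Trellis Size}

\begin{corollary}
\label{co:linear}
In the setting of Theorem~\ref{th:trellis}, for every $0<\delta\le1$, the running time is at most each of
\[
T\,P_e^{-\delta}M^{O(1/\delta)},\qquad T\,M^{O(\sqrt n)},\qquad T^{1+\delta}M^{O(\chi/\delta)}.
\]
In particular, it is $T^{1+\delta}(n/\kappa)^{O(1/\delta)}$ for a fixed channel. For Gaussian noise, it is at most $T^{1+\delta}((n+\sigma^{-2})/\kappa)^{O(1/\delta)}$ at every SNR.
\end{corollary}
\begin{proof}
For any constant $c$, we have $c\sqrt{\Lambda\ln M}\le\delta'\Lambda+c^2\ln M/(4\delta')$. Take $\delta'=\delta$ for the first bound and $\delta'=\delta/\chi$ for the third. The second follows from $\Lambda\le n\ln M$.
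\end{proof}

Every code has a trellis with $T\le n2^{\min(k,n-k)+1}$ \cite{Wolf}. The second bound therefore gives time $2^{\min(k,n-k)}M^{O(\sqrt n)}$ at all rates, including those below $R_{\rm cr}$.

\subsection{A Matching Lower Bound}

Stephens-Davidowitz and Vaikuntanathan \cite{SV} proved that, under SETH, the minimum distance of a binary linear code of dimension $k$ cannot be computed in time $2^{(1-\delta)k}$, up to polynomial factors, for any $\delta>0$. For randomized algorithms, the hypothesis is taken in its randomized form.

\begin{theorem}
\label{th:lower}
Fix a binary-input symmetric memoryless channel with $0<Z<1$, and fix $0<\delta<1$. Suppose that an algorithm, given a generator matrix of any binary linear code, computes a $\frac12$-estimate of $P_e$ in time $T^{1-\delta}n^{O(1)}$, where $T$ is the size of the minimal trellis. Then the minimum distance can be computed, with probability at least $0.9$, in time $2^{(1-\delta)k}n^{O(1)}$. Hence no such algorithm exists if randomized SETH holds in the machine model used.
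\end{theorem}
\begin{proof}
Repeat each coordinate of the given code $j$ times. The new code has distance $jd$ and a trellis with at most $jn2^k$ edges. For a constant $c_0>0$ depending on the channel, its WER satisfies
\[
\frac{c_0Z^{jd}}{\sqrt{jn}}\le\pi_{jd}\le P_e\le2^kZ^{jd}.
\]
Let $j$ be a sufficiently large constant multiple of $n$. For any $\hat P_e$ within a factor two of $P_e$, the number $\ln\hat P_e/(j\ln Z)$ then differs from $d$ by less than $1/2$. Rounding it gives $d$.
\end{proof}

We do not prove a corresponding lower bound for the factor $1/2$ in the exponent of Theorem~\ref{th:main}.

\section{Numerical Values of the Exponent}
\label{sec:num}

The exponent in Theorem~\ref{th:main} can be bounded from the length, the channel and the target WER alone. Table~\ref{tab} evaluates (\ref{eq:r}) for Gaussian noise at $E_s/N_0=6$ dB, with $P_e=10^{-12}$ and $\kappa=0.1$. MC simulation would need about $10^{14}$ decodings in each case.

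\begin{table}[h]
\centering
\caption{The exponential factor in Theorem~\ref{th:main}, with $r=r(\rho,\kappa P_e/128)\ge r^*(\kappa P_e/128)$}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$ & 64 & 128 & 256 & 512\\ \hline
$\rho$ & 2 & 1.5 & 1.25 & 1\\ \hline
$r$ & 36.9 & 46.0 & 55.1 & 63.8\\ \hline
$2^{r/2}$ & $3.6\times10^5$ & $8.4\times10^6$ & $2.0\times10^8$ & $4.1\times10^9$\\ \hline
\end{tabular}
\end{table}

These numbers are values of a formula, and the estimators have not been implemented. The table omits the factor $M^{O(1)}$. With the conservative parameters of our proofs, that factor would outweigh the saving at these lengths.

\section{Conclusion}
\label{sec:con}

We have given two estimators of the ML word error rate that are valid for every binary linear code on every nontrivial binary-input symmetric memoryless channel. Both replace independent decodings within a shell by a joint search over recombined noise segments. On a fixed channel, the first needs $2^{(n-k)/2}$ operations up to polynomial factors, at rates from the critical rate to any fixed rate below capacity. The second is almost linear in the trellis size at every rate, and this exponent is optimal under randomized SETH. It remains open whether polynomially many Viterbi passes always suffice, and how far the polynomial factors can be reduced. The method relies on additive decoding metrics and does not cover iterative decoders.

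\appendix[Proof of Corollary~\ref{co:crit}]

We need the sphere-packing bound with a polynomial prefactor. The argument is a standard change of measure \cite{SGB,AW}, included here for general output alphabets. Codes of bounded length can be absorbed into the constants, so let $n$ be large.

For $0\le\rho\le1$ and $s=1/(1+\rho)$, define the densities
\[
v_\rho=\frac{p_0^s\,(p_0^s+p_1^s)^\rho}{\Phi(\rho)},\qquad
\omega_\rho=\frac{(p_0^s+p_1^s)^{1+\rho}}{2\Phi(\rho)},
\]
where $\Phi(0)=1$. The first integrates to one by the definition of $\Phi$, and the second then does so by symmetry. Let $S=\sum_{i=1}^n\log_2(1+e^{-s\lambda_i})$. On the support of $v_\rho^n$, the product densities satisfy
\begin{equation}
v_\rho^n=2^{\,n-S}\,\omega_\rho^n,\qquad p_0^n=\Phi(\rho)^n\,2^{-\rho S}\,v_\rho^n .
\label{eq:change}
\end{equation}

The function $R(\rho)=1-\E_{v_\rho}\log_2(1+e^{-s\lambda_1})$ is Gallager's parametric rate \cite{Gal}. It is continuous, with $R(0)=C$ and $R(1)=R_{\rm cr}$. Choose $\rho$ with $R(\rho)=k/n$. Since $k/n\le C-\delta$, we have $\rho\ge\rho_0$ for some $\rho_0>0$ that depends only on the channel and on $\delta$. Under $v_\rho^n$, the sum $S$ has mean $n-k$.

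The regions of correct decoding of the $2^k$ codewords are disjoint. By linearity and symmetry they have equal probability under $\omega_\rho^n$, so each has probability at most $2^{-k}$. Put $y=n-k+\log_2n$. The first identity in (\ref{eq:change}) gives
\[
v_\rho^n(\text{correct decoding},\ S\ge y)\le2^{\,n-y-k}=\frac1n .
\]

The summands of $S$ are i.i.d. and nonconstant. Their variances are bounded away from zero and their third moments are bounded, uniformly in $\rho\in[0,1]$. This follows from $\E e^{-\lambda_1}\le1$, the inequality $s\rho\le1/2$, and continuity in $\rho$. By the Berry--Esseen theorem, there is a constant $c_1$ such that, for large $n$,
\[
v_\rho^n(y\le S\le y+c_1)\ge\frac2{\sqrt n}.
\]
Consequently $v_\rho^n(\text{error},\ S\le y+c_1)\ge1/\sqrt n$. The second identity in (\ref{eq:change}) now yields
\[
P_e\ge\frac{\Phi(\rho)^n\,2^{-\rho(y+c_1)}}{\sqrt n}\ge2^{-c_1}n^{-3/2}P_G(\rho).
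\]
Substituting this into (\ref{eq:ratio}), with $\rho\ge\rho_0$ and $M=O(n/\kappa)$, proves the corollary. \hfill$\square$

\end{document}
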